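# Unlabeled Principal Component Analysis from Few Power Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled Principal Component Analysis (UPCA) seeks an $m\times n$ matrix of rank $r$ whose columns have been shuffled independently. Yao, Peng and Tsakiris turned it into a polynomial system that uses the first $m$ power sums of every column. We ask how many of these are needed. For $r\ge2$, $n\ge4^r$ and generic data, we prove that the first $d$ power sums leave finitely many solutions if and only if $d>r$ and $\sum_{\ell=1}^d\min\{n,\binom{r+\ell-1}{\ell}\}\ge mr$. When the inequality is strict, the only solutions are the row permutations of the ground truth. For wide matrices, about $(r\cdot r!\,m)^{1/r}$ power sums are therefore necessary and sufficient. For every $n>r$, we locate the threshold for finite recovery to within $r+1$. The main step is an analogue of the Alexander–Hirschowitz theorem for polynomials with prescribed critical points. It also shows that a generic set of $m$ points in $\mathbb C^r$ is determined by its power sums of degree at most $d$ as soon as these outnumber the coordinates, provided $d\ge\min\{r+1,7\}$.

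## 1 Introduction

In UPCA, a matrix $X^*=[x_1^*\cdots x_n^*]$ with $m$ rows and rank $r$ is observed after the entries of each column have been permuted. The problem arises in record linkage and in the anonymization of tables. Yao, Peng and Tsakiris (2021) proved that a generic $X^*$ is determined by such data up to a permutation of its rows. They also eliminated the unknown permutations. The power sums $p_\ell(x)=\sum_i x_i^\ell$ are unaffected by shuffling, and the equations
$$p_\ell(x_j)=p_\ell(x_j^*),\qquad \ell\le d,\quad j\le n, \tag{1}$$
with $d=m$ have no solutions of rank at most $r$ other than the row permutations of $X^*$.

This system has $mn$ equations, of degree up to $m$, in $r(m+n-r)$ unknowns. High degrees are costly for polynomial solvers, so it is natural to ask how small $d$ can be. In terms of privacy, the question is how many moments of each variable must be published before the whole table is determined.

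Comparing the numbers of equations and unknowns suggests that $d=r+1$ suffices once $n$ is large. That is false, because the equations of low degree become dependent. We identify a second dimension count and show that for $n\ge4^r$ there is no further obstruction. For $m=50$ and $n=500$, a size used in the experiments of Yao et al., the least $d$ giving unique recovery is $13$, $8$ and $6$ for $r=2,3,4$ respectively.

### 1.1 Related Work

#### 1.1.1 Power Sums in Unlabeled Sensing

If the column space is known, recovering one column is the unlabeled sensing problem. Song et al. (2018) introduced power sums there, and Tsakiris et al. (2020) showed that $r$ of them leave finitely many solutions. Liang et al. (2023) showed that $r+1$ give generic uniqueness; see Melánová et al. (2021) for a related conjecture. Tsakiris (2022) extended the identifiability of UPCA to ladder matrices. We know of no earlier recovery threshold for the truncated system (1) with unknown column space. The use of moments to find unknown projection directions goes back to Goncharov (1988) in planar tomography.

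#### 1.1.2 Multisymmetric Power Sums

The power sums of degree at most $m$ generate the permutation invariants of $m$ points in $\mathbb C^r$ (see Rydh, 2007). The least degree that identifies a *generic* orbit governs the sample complexity of orbit recovery (Bandeira et al., 2023). For point sets, Edidin and Katz (2025) gave numerical evidence on finite recovery in degree three.

If the points carry unknown generic weights, the question becomes Waring's problem for forms. Uniqueness then holds for $d\ge3$ and $m(r+1)<\binom{r+d}{r}$, with three exceptions (Chiantini et al., 2017). That theorem does not cover equal weights, for which we obtain a larger range.

#### 1.1.3 Polynomial Interpolation

We use the theorem of Alexander and Hirschowitz (1995), their differential Horace method, and a theorem of Ballico (2005) and Mella (2006). Several other ideas are borrowed and proved here in the form we need. Lemma 5 follows the tropical method of Draisma (2008). Lemma 6 is the stationarity argument of Ådlandsvik (1988) and Taveira Blomenhofer and Casarotti (2023), which Abo et al. (2024) combined with the Horace method. Lemma 8 is close to the partial interpolation of Brambilla and Ottaviani (2011). Deducing uniqueness from nondegenerate tangency is an idea of Chiantini and Ciliberto (2002).

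Our conditions prescribe gradients but not values. They do not define a subscheme, so the classical theorems do not apply to them directly.

### 1.2 Contributions

1. For $n\ge4^r$ and every $m$, we determine exactly when (1) has finitely many solutions, and we prove uniqueness when the governing inequality is strict (Theorem 1).
2. We prove the corresponding statement for multisymmetric power sums (Theorem 2).
3. For all $m,n>r$, we determine the number of power sums needed for finite recovery to within $r+1$ (Theorem 3).

## 2 Theoretical Foundations

### 2.1 Problem Formulation

Throughout, $r\ge2$. The matrices have $m,n>r$, and $\mathcal M_r$ is the variety of complex $m\times n$ matrices of rank at most $r$. A property holds for *generic* (or *general*) data if it holds on a dense Zariski-open set. Real matrices are Zariski dense in $\mathcal M_r$, so the results apply to generic real data. Put
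$$\mathcal Y_d(X^*)=\{X\in\mathcal M_r: X\text{ satisfies (1)}\}.$$

Let $R_\ell$ be the space of forms of degree $\ell$ in $z=(z_1,\dots,z_r)$, and let $\langle\cdot,\cdot\rangle$ be the standard bilinear pairing. Set
$$N_\ell=\dim R_\ell=\binom{r+\ell-1}{\ell},\qquad D(d)=\sum_{\ell=1}^d\min\{n,N_\ell\}.$$

Write $X=BC$, where $B$ has rows $b_i\in\mathbb C^r$ and $C$ has columns $c_j\in\mathbb C^r$. Then $p_\ell(x_j)=\sum_i\langle b_i,c_j\rangle^\ell$. Define
$$F_C=\operatorname{span}\{\langle z,c_j\rangle^\ell:\ 1\le\ell\le d,\ j\le n\}.$$
Since $\ell$-th powers span $R_\ell$, we have $\dim F_C=D(d)$ for generic $C$. For fixed $C$, the data in (1) are equivalent to the linear functional
$$\mu(B):\ f\longmapsto\sum_{i=1}^m f(b_i),\qquad f\in F_C. \tag{2}$$

### 2.2 Two Dimension Counts Govern UPCA

**Theorem 1.** *Let $n\ge4^r$ and let $X^*\in\mathcal M_r$ be generic.*

1. *$\mathcal Y_d(X^*)$ is finite if and only if $d>r$ and $D(d)\ge mr$.*
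2. *If $d>r$ and $D(d)>mr$, then $\mathcal Y_d(X^*)$ consists of the row permutations of $X^*$.*

Fix $r$ and let $m\to\infty$. The least admissible $d$ is $rm/n+O(1)$ for fixed $n$, and it is asymptotic to $(r\cdot r!\,m)^{1/r}$ when $n\ge N_d$.

We do not decide uniqueness in the boundary case $D(d)=mr$. There the theorem gives finiteness at $d$ and uniqueness at $d+1$.

### 2.3 Point Sets are Determined by Few Power Sums

**Theorem 2.** *Let $d\ge\min\{r+1,7\}$ and let $b_1,\dots,b_m\in\mathbb C^r$ be generic. The sums $\sum_i b_i^\alpha$, $1\le|\alpha|\le d$, determine the points up to finitely many choices if and only if*
$$mr\le\binom{r+d}{r}-1.$$
*If the inequality is strict, they determine the points up to order.*

### 2.4 UPCA with Any Number of Columns

**Theorem 3.** *Let $m,n>r$, and let $d_0$ be the least integer with $D(d_0)\ge mr$. For generic $X^*\in\mathcal M_r$, the set $\mathcal Y_d(X^*)$ is infinite if $d<d_0$ and finite if $d\ge d_0+r+1$. In the latter case, $d$ power sums determine a generic $m\times(n+1)$ matrix of rank $r$ up to a row permutation.*

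### 2.5 UPCA is an Interpolation Problem

A *system* is a finite-dimensional space $F$ of polynomials without constant term. Its *kernel* at given points is
$$F(b_1,\dots,b_m)=\{f\in F:\nabla f(b_i)=0\text{ for all }i\}.$$
The points are *independent* for $F$ if the kernel has codimension $mr$. For $F=F_C$, this says that the differential of (2) is injective. Theorems 1 and 2 rest on the following statement.

**Proposition 4.** *Let $n\ge4^r$ and $d\ge\min\{r+1,7\}$, and let $C$ be generic. If $mr\le D(d)$, then $m$ general points are independent for $F_C$. If $mr<D(d)$, their kernel contains a polynomial whose Hessian is nonsingular at each of them.*

## 3 Proofs

The *rank* of a system $F$ is the dimension of $\nabla F(b)=\{\nabla f(b):f\in F\}$ at a general point $b$. A nonzero system has positive rank. A system is *homogeneous* if it lies in one $R_\ell$. By Euler's identity, a homogeneous system of dimension at least two has rank at least two.

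Call $F$ *regular* if its kernel at $q$ general points has dimension $\max\{\dim F-qr,0\}$ for every $q$. Call a regular homogeneous system *curved* if each such nonzero kernel contains a form whose Hessian determinant is not identically zero.

We use three results from the literature.

**(AH)** (Alexander and Hirschowitz, 1995.) For $\ell\ge3$, the kernel of $R_\ell$ at $q$ general points has dimension $\max\{N_\ell-qr,0\}$, except for
$$(r,\ell,q)=(3,4,5),\ (4,4,9),\ (5,4,14),\ (5,3,7),$$
where it has dimension one. For $r=2$, every $R_\ell$ is regular.

**(BM)** (Ballico, 2005; Mella, 2006.) If $r\ge5$, $\ell\ge6$ and $qr<N_\ell$, a general hypersurface of degree $\ell$ in $\mathbb P^{r-1}$ singular at $q$ general points has ordinary double points there and no other singularities.

**(LLTZ)** (Liang et al., 2023, Theorem 1.1 and Lemma 3.2.) For generic $B\in\mathbb C^{m\times r}$ with $m>r$, the forms $p_1(Bc),\dots,p_r(Bc)$ have no common zero $c\ne0$, and the map $c\mapsto(p_\ell(Bc))_{\ell\le r+1}$ is generically injective.

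It follows that $R_\ell$ is curved for $r\ge5$ and $\ell\ge6$. Indeed, $r-1$ general polars of the hypersurface in (BM) meet in a finite scheme of length $(\ell-1)^{r-1}$, and each node contributes one. Since
$$q<\frac{N_\ell}{r}=\prod_{i=1}^{r-1}\frac{\ell+i}{i+1}\le(\ell-1)^{r-1},$$
there are further intersection points, so the gradient map is dominant. For $r=2$, the system $R_3$ is curved, as the form $z_1^2z_2$ shows.

### 3.1 Proof of Proposition 4

We degenerate $F_C$ to a space of monomials, and remove its homogeneous parts from both ends until two adjacent degrees remain.

#### 3.1.1 Reductions

Write $F\leadsto K$ if $K$ is a limit, in a Grassmannian, of kernels of $F$ at independent points. Points that are independent for $K$ are independent for all nearby spaces, and the resulting kernels converge. Hence $\leadsto$ is transitive.

**Lemma 5.**

*(a) Let $F=G_1\oplus G_0\oplus G'$, where $G_0$ is homogeneous, and $G_1,G'$ are graded, possibly zero, with degrees strictly on opposite sides of that of $G_0$. Suppose some points are independent for $G=G_1\oplus G_0$ and the kernel of $G_1$ at them is zero. Then $F\leadsto W\oplus G'$, where $W$ is the projection to $G_0$ of the kernel of $G$.*

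*(b) Let $F$ be spanned by monomials. If $r$ of their exponents are linearly independent and are strictly separated from the others by an affine hyperplane, then $F$ reduces to the span of the other monomials.*

*Proof.* (a) The kernel of $F$ has a basis consisting of a basis of the kernel of $G$, together with elements $g'+g$, where $g\in G$ and $g'$ runs through a homogeneous basis of $G'$. Substituting $z\mapsto tz$ gives the kernel at dilated points. Let $t$ tend to $0$ or $\infty$ so that the degrees on the side of $G'$ dominate. After normalization, the basis converges to a basis of $W\oplus G'$.

(b) The kernel at $(1,\dots,1)$ has a basis consisting of the other monomials, each corrected by a combination of the $r$ chosen ones. A substitution $z_i\mapsto t^{w_i}z_i$ along the separating direction makes the corrections negligible. ∎

**Lemma 6.** *Let $\rho_q$ be the rank of the kernel of $F$ at $q$ general points, so that $\rho_0\ge\rho_1\ge\cdots$. If $\rho_q=\rho_{q+1}$, then the $\mathbb C(z)$-span $L$ of the differentials of this kernel does not depend on the points. In particular, $L$ is invariant under every affine substitution that preserves $F$ modulo constants.*

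*Proof.* The span for $q+1$ general points lies in the span for any $q$ of them, and it has the same dimension. So the span is unchanged when the points are replaced one at a time. A substitution preserving $F$ takes general kernels to general kernels. ∎

#### 3.1.2 A Monomial Model

Let $h$ be maximal with $N_h\le n$. Both $N_{r-1}$ and $N_9$ are at most $4^r$. For $N_9$, the values at $r=2,3$ are $10$ and $55$, and the later ratios are $(r+9)/r\le4$. Thus $h\ge\max\{r-1,9\}$.

Choose a set $\Lambda\subset\mathbb N^{r-1}$ of $n$ vectors, consisting of all $\alpha$ with $|\alpha|\le h$ and some with $|\alpha|=h+1$. Write $z'=(z_1,\dots,z_{r-1})$. Let $F_0$ be the sum, over $1\le\ell\le d$, of the *layers*
$$\operatorname{span}\{(z')^\alpha z_r^{\ell-|\alpha|}:\ \alpha\in\Lambda,\ |\alpha|\le\ell\}.$$
The layer of degree $\ell$ has dimension $\min\{n,N_\ell\}$, and it equals $R_\ell$ for $\ell\le9$.

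Take the columns of $C$ to be $(t\alpha,1)$, $\alpha\in\Lambda$. The $\alpha$-th finite difference at zero of $\beta\mapsto(z_r+t\langle\beta,z'\rangle)^\ell$ uses only points of $\Lambda$. For $|\alpha|\le\ell$, after division by $t^{|\alpha|}$, it tends to a nonzero multiple of $(z')^\alpha z_r^{\ell-|\alpha|}$. Hence $F_C\to F_0$ as $t\to0$. The conclusions of Proposition 4 are open conditions, so it suffices to prove them for $F_0$.

**Lemma 7.** *Let $G_1,G_0,G'$ be arranged as in Lemma 5(a). Suppose $G_1$ is a sum of layers of $F_0$ and $G_0$ is a layer of degree at least four. Then $G_1\oplus G_0\oplus G'\leadsto K\oplus G'$ for some $K\subset G_0$ with $\dim K\le\binom r2$.*

*Proof.* We first show that a linear subspace of dimension $\rho$, $0<\rho<r$, contains at most a fraction $\rho/r$ of the exponents of any layer. The corresponding vectors $\alpha$ lie in an affine space of dimension $\rho-1$, on which some $\rho-1$ coordinates are injective. If $|\alpha|\le k$ throughout the layer, their number is at most $\binom{k+\rho-1}{\rho-1}$. This bound divided by $\rho$ is nondecreasing in $\rho$. For a full layer, the quotient is therefore at most $N_\ell/r$. For any other layer, take $k=h+1$ and $\rho=r-1$, which gives $N_h/(h+1)\le n/r$.

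Now let $G$ be any sum of layers, and suppose $\rho_q=\rho_{q+1}=\rho$ with $0<\rho<r$. By Lemma 6, the space $G_L=\{f\in G:df\in L\}$ is invariant under diagonal substitutions. It is therefore spanned by monomials, and their exponents span at most $\rho$ dimensions. So $\dim G_L\le\rho\dim G/r$.

The kernel of $G$ at $q$ general points equals that of $G_L$ and still has rank $\rho$. Each point thus imposes exactly $\rho$ conditions on $G_L$. Since the kernel is nonzero, its dimension is
$$\dim G_L-q\rho\le\rho\Big(\frac{\dim G}{r}-q\Big)<\dim G-qr,$$
which is impossible.

Hence the ranks decrease strictly from the first value below $r$ until they reach zero. A maximal independent set of general points therefore leaves a kernel of dimension at most $\binom r2$, and $r-1$ further points annihilate it.

Apply this to both $G=G_1\oplus G_0$ and $G_1$. Since $\dim G_0\ge N_4\ge3\binom r2$, the maximal number $q$ of independent points for $G$ satisfies $qr\ge\dim G_1+r(r-1)$. These points annihilate $G_1$, and Lemma 5(a) applies. ∎

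#### 3.1.3 Passing from One Layer to the Next

In the next two lemmas, the three summands are arranged by degree as in Lemma 5(a).

**Lemma 8.** *If $W_0$ is homogeneous and regular, then $W_0\oplus R_\ell\oplus G'\leadsto W\oplus G'$, where*
$$W=\{g\in R_\ell:\nabla g(b)\in I\},\qquad I\not\subset b^\perp,$$
*and $a=\dim I$ is congruent to $\dim W_0$ modulo $r$. If $R_\ell$ is regular, or curved, then so is $W$.*

*Proof.* If $W_0=0$, take $I=\mathbb C^r$. Otherwise, reduce $W_0$ by Lemma 5(a) to a space $K$ of dimension and rank $a\in[1,r]$. Apply that lemma again at one general point $b$. This gives $I=\nabla K(b)$, and $I\not\subset b^\perp$ by Euler's identity.

The group $GL_r$ is transitive on such pairs $(b,I)$, so we may treat the pair as general. Let $V_q$ be the kernel of $R_\ell$ at $q$ general points. The kernel of $W$ at these points has dimension
$$\dim V_q-\min\{r-a,\operatorname{rank}V_q\}. \tag{3}$$
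If $R_\ell$ is regular, then $\operatorname{rank}V_q=\min\{r,\dim V_q\}$, so $W$ is regular.

Suppose $R_\ell$ is curved and (3) is positive, so that $a+\operatorname{rank}V_q>r$. Choose $g\in V_q$ with nonzero Hessian determinant. A general $I$ containing $\nabla g(b)$ satisfies $I+\nabla V_q(b)=\mathbb C^r$. The kernel of $W$ varies continuously near this $I$, so for general $I$ it also contains a form with nonzero Hessian determinant. ∎

The space $K$ of Lemma 7 need not be regular. A large layer can nevertheless absorb it.

**Lemma 9.** *Let $K$ be homogeneous of dimension $e\le\binom r2$. Suppose that $k=9$ and $r\ge3$, or $k=6$ and $r\ge6$, or $k=r=5$ and $5\mid e$. Then $K\oplus R_k\oplus G'\leadsto W\oplus G'$ with $W\subset R_k$ regular.*

*Proof.* The space $K$ is annihilated by $s=\lceil e/2\rceil$ general points, which are independent for $R_k$ by (AH). Lemma 5(a) gives a space $W\subset R_k$ defined by $c=sr-e$ independent conditions on the gradients at these points. It suffices to compute its kernel at $q$ general points for $q=\lfloor\dim W/r\rfloor$ and $q=\lceil\dim W/r\rceil$.

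Write $N_k-N_{k-1}=u(r-1)+\eta$ with $0\le\eta\le r-2$. We verify below that

- (i) $s+q-u$ general points are independent for $R_{k-1}$;
- (ii) $q-u-\eta$ general points annihilate $R_{k-2}$.

Choose a general linear hyperplane $H=\{x=0\}$ and a vector $v$ with $x(v)=1$. Keep $q-u-\eta$ of the points general, and place $u$ at general points of $H$. Place the rest at $y_i+tv$, where $y_1,\dots,y_\eta$ are general in $H$.

Every element of the limit of the kernels as $t\to0$ is the value at $0$ of a holomorphic family $g_t$ of kernel elements. Write $g_t=a_t+xh_t$, with $a_t$ constant in the direction $v$. At $y_i+tv$, the equation $\partial_vg_t=0$ gives $h_t=O(t)$. Since $g_t$ also vanishes there, $a_t(y_i)=O(t^2)$.

Moreover, $a_t|_H$ is singular at the $u$ points. By (AH) on $H$, those singularities and the $\eta$ values determine a form of degree $k$. Hence $a_t=O(t^2)$. Dividing the remaining derivative equations by $t$ now shows that $h_0|_H$ is singular at each $y_i$.

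Thus $g_0=xh_0$, where $h_0$ vanishes at the $u$ points and lies in the space $U\subset R_{k-1}$ defined by the following conditions:

- $xh_0\in W$;
- $h_0$ is singular at the $q-u-\eta$ general points;
- $h_0|_H$ is singular at the $y_i$.

As $\eta\le r-2$ and $H$ is general, the $y_i$ are general points of $\mathbb C^r$. So these conditions are among those imposed by $s+q-u$ general points, and they are independent by (i). It follows that
$$\dim U=N_{k-1}-c-r(q-u-\eta)-(r-1)\eta=\dim W-qr+u.$$
By (ii), $U$ restricts injectively to $H$. The $u$ general points of $H$ therefore cut it down to dimension $\max\{\dim W-qr,0\}$. By semicontinuity, $W$ is regular.

It remains to verify (i) and (ii). We have
$$(s+q)r\le N_k+e+r-1,\qquad \frac cr\le\frac{(r-1)(r-2)}4+\frac12.$$
Outside the exceptions in (AH), condition (i) follows from $u\ge e+\eta+r-1$, and (ii) follows from $q-u-\eta\ge N_{k-2}/r$. It is enough that
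$$\frac1k\binom{r+k-2}{k-1}\ge\binom r2+2r-3,\qquad 
\frac{r-2}{k(k-2)}\binom{r+k-3}{k-3}\ge\frac{r(r+1)}4.$$
Here the first left side is $(N_k-N_{k-1})/(r-1)$, and the second is $(N_k-N_{k-2})/r$ minus the first.

At $(r,k)=(6,6)$ the inequalities read $42\ge24$ and $14\ge21/2$. At $(4,9)$ they read $55/3\ge11$ and $20/3\ge5$. They persist for larger $r$: after division by $r^2$, the left sides increase and the right sides decrease. No exception of (AH) occurs in these ranges.

For $(r,k)=(3,9)$, we have $u=5$, $\eta=0$, $e\le3$ and $c\le3$. Hence $u\ge e+2$ and $q-u\ge12=N_7/3$.

For $(r,k)=(5,5)$, we have $u=14$, $\eta=0$ and $e\in\{0,5,10\}$. Since $\dim W\equiv1\pmod5$, only $q=25+e/5-s$ needs checking. Then $s+q-u\le13$ and $q-u\ge8$, so (AH) gives (i) and (ii). ∎

#### 3.1.4 Reduction to Two Layers

Put $j=2$ for $r=2$, $j=4$ for $r=3,4$, $j=5$ for $r=5$, and $j=6$ for $r\ge6$. Then $d\ge j+1$ unless $(r,d)=(3,4)$, which we treat last.

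We claim that there are regular systems $W\subset R_j$ and $W'\subset R_{j+1}$, each of dimension at least $r$ and at least one of them curved, such that
$$F_0\leadsto(W\circ A)\oplus W'\qquad\text{for every }A\in GL_r. \tag{4}$$

*From above.* If $d\le9$, the top layer $R_d$ is regular. If $d\ge10$, apply Lemma 7 to the layers of degree at least $10$. For $r=2$ the result has dimension at most one and is regular. For $r\ge3$, absorb it into $R_9$ by Lemma 9. In all cases, repeated use of Lemma 8 leads to a regular $W'\subset R_{j+1}$. It is curved if $r=2$ or $r\ge5$.

*From below.* For $r=2$, use Lemma 8. For $r\ge5$, apply Lemma 7 to the layers below $j$, and then Lemma 9 with $k=j$. When $r=5$, those layers have total dimension $125$, so $5\mid e$.

For $r=3,4$, apply Lemma 5(a) to $R_1\oplus R_2\oplus R_3$ at the origin and the $r$ standard basis vectors. Comparing coefficients shows that these points are independent and annihilate $R_1\oplus R_2$. The resulting space $W_3$ consists of the cubics in which $z_i^2z_k$ and $z_k^2z_i$ have equal coefficients. Under diagonal substitutions, $W_3$ degenerates to the span $M$ of all cubic monomials other than $z_k^2z_i$, $i<k$. We write exponents as digit strings and apply Lemma 5(b).

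- For $r=3$, remove $\{300,210,201\}$ from $M$. The four remaining exponents have rank three.
- For $r=4$, remove $\{3000,2100,2010,2001\}$, and then $\{0300,0210,0201,1110\}$. The second set comes first when we order by decreasing second, then first, then third coordinate. The six remaining exponents have rank four.

So $W_3$ has $r-1$ independent points. They leave a homogeneous kernel of dimension one or two, which one more point annihilates. Thus $W_3$ is regular.

Lemma 8 now gives $W\subset R_4$ with $r-a=2$, of dimension $13$ for $r=3$ and $33$ for $r=4$. Take $q=4$ and $q=8$ respectively. By (AH), $V_q$ has dimension three and rank two, so (3) equals one and $W$ is regular. This last kernel is spanned by the square of the smooth quadric through $b$ and the $q$ points. That square has nonzero Hessian determinant, so $W$ is curved.

Every reduction from below was an application of Lemma 5(a), whose hypotheses do not involve $G'$. Since $R_1\oplus\dots\oplus R_j$ is $GL_r$-invariant, we may transform all the points used by a common matrix. This proves (4).

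#### 3.1.5 A Nondegenerate Critical Point

Suppose first that $mr=D(d)$. By Lemma 5(a), reduce $W,W'$ to spaces $K,K'$ whose dimensions sum to $r$ and equal their ranks. For a general $b$ and a general $A$ fixing $b$, the subspace $\nabla(K\circ A)(b)$ is general, and so it complements $\nabla K'(b)$. Hence $m$ general points are independent.

For the remaining assertions, it suffices to take $m$ maximal with $mr<D(d)$. Reduce $W,W'$ to nonzero general kernels $K,K'$ with
$$\dim K+\dim K'=D(d)-(m-1)r\in(r,2r].$$
Their ranks sum to more than $r$. Choose nonzero $g\in K$ and $h\in K'$, one of which has nonzero Hessian determinant. Only the relative position of $K$ and $K'$ matters, so we may assume it is $g$.

Take a general $b$, and scale $g$ so that $\langle\nabla g(b),b\rangle=\langle\nabla h(b),b\rangle\ne0$. Let $A$ fix $b$ and map $T_h=\nabla h(b)^\perp$ onto $T_g=\nabla g(b)^\perp$. Then $f=g\circ A-h$ is critical at $b$.

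By Euler's identity, the Hessian of $f$ at $b$ is block diagonal with respect to $\mathbb Cb\oplus T_h$. Its blocks are
$$(\deg g-\deg h)\langle\nabla h(b),b\rangle
\qquad\text{and}\qquad
A^\top\big(\nabla^2g(b)|_{T_g}\big)A-\nabla^2h(b)|_{T_h}.$$
The first is nonzero. The second is nonsingular when $A|_{T_h}$ is scaled by a large number, and hence for a general such $A$. Also, $\nabla(K\circ A)(b)$ is then a general subspace through $\nabla h(b)$, so together with $\nabla K'(b)$ it spans $\mathbb C^r$.

Thus $b$ is independent for $(K\circ A)\oplus K'$ and is a nondegenerate critical point of one of its members. Passing to nearby kernels, we obtain $m$ independent points for $F_0$ and a kernel element that is nondegenerate at the last point. The pairs consisting of an independent $m$-tuple and a kernel element form an irreducible variety, invariant under permutations of the points. A general pair is therefore nondegenerate at all $m$ points.

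Finally, let $(r,d)=(3,4)$, so that $D(d)=34$. As above, $F_0\leadsto M\oplus R_4$. By Lemma 5(b), remove the following triples in order. Each consists of the three largest remaining exponents for the stated functional, with $\delta>0$ small.

| Triple | Functional |
|---|---|
| $400,\ 310,\ 301$ | $\alpha_1+\delta(\alpha_1+\alpha_2+\alpha_3)$ |
| $040,\ 130,\ 031$ | $\alpha_2+\delta(\alpha_1+\alpha_2+\alpha_3)$ |
| $004,\ 103,\ 013$ | $\alpha_3+\delta(\alpha_1+\alpha_2+\alpha_3)$ |
| $300,\ 210,\ 201$ | $\alpha_1-\delta(\alpha_1+\alpha_2+\alpha_3)$ |
| $030,\ 220,\ 121$ | $\alpha_2+\delta\alpha_1$ |
| $003,\ 022,\ 112$ | $\alpha_3+\delta\alpha_2$ |

The exponents $021,111,202,211$ remain, and they have rank three. The polynomial
$$2z_2^2z_3-6z_1z_2z_3+z_1^2z_3^2+2z_1^2z_2z_3$$
is critical at $(1,1,1)$, with Hessian determinant $24$ there. We conclude as before. This proves Proposition 4. ∎

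### 3.2 Proof of Theorem 1 and Theorem 2

The polynomial in Proposition 4 usually has many more than $m$ critical points. A monodromy argument singles out the right ones.

**Lemma 10.** *Under the hypotheses of Proposition 4, if $mr<D(d)$, then $\mu(B)$ determines a generic $B$ up to a row permutation.*

*Proof.* Write $F=F_C$. It contains $R_1\oplus R_2\oplus R_3$, so any two distinct points are independent for it.

The pairs $(f,b)$ with $\nabla f(b)=0$ form an irreducible variety of dimension $\dim F$. It dominates $F$, because nondegenerate critical points persist under perturbation. Over a dense open set $F^\circ\subset F$, it is a finite unramified cover. The triples $(f,b,b')$ with $b\ne b'$ both critical also form an irreducible variety. So the monodromy group of the cover is doubly transitive.

We claim that, for general $f$, distinct $m$-subsets of the critical points have distinct sums in $\mathbb C^r$. Otherwise, the local branches $b_\nu(f)$ satisfy an identity $\sum_\nu\lambda_\nu b_\nu(f)=0$ with $\lambda\ne0$ and $\sum_\nu\lambda_\nu=0$. The space of such identities is invariant under monodromy. The sum-zero representation of a doubly transitive group is irreducible, so every sum-zero vector would give an identity. This would force two distinct branches to coincide.

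By Proposition 4 and the implicit function theorem, the irreducible variety of pairs $(B,f)$, with $B$ independent and $f\in F(B)$, dominates $F$. Hence, for generic $B$, the kernel $F(B)$ contains an $f$ satisfying the claim.

Let $\mu(B')=\mu(B)$. The map $\mu$ is generically finite, so $B'$ is independent too and the common image is a smooth point of the image variety. Both $F(B)$ and $F(B')$ are the annihilator of the tangent space at that point. Thus the rows of $B$ and of $B'$ are $m$-subsets of the critical points of $f$. Their sums agree because $R_1\subset F$, so the subsets coincide. ∎

For Theorem 2, take $n\ge\max\{4^r,N_d\}$. Then $F_C=R_1\oplus\dots\oplus R_d$ has dimension $\binom{r+d}{r}-1$. Necessity is a dimension count, and the rest follows from Proposition 4 and Lemma 10.

For Theorem 1, we must also recover $C$. Fix $k>r$ and set $P^B(c)=(p_\ell(Bc))_{\ell\le k}$.

**Lemma 11.** *Let $B$ be generic and let $Q\in R_1\oplus\dots\oplus R_k$, viewed as a map $\mathbb C^r\to\mathbb C^k$. If $P^B(\mathbb C^r)$ lies in the Zariski closure of the image of $Q$, then $Q=P^B\circ A$ for some $A\in GL_r$.*

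*Proof.* By (LLTZ), $P^B$ is finite and birational onto its image $Z$. It is therefore the normalization of $Z$. Since $\dim Z=r$, the map $Q$ takes values in $Z$ and dominates it. Hence $Q=P^B\circ A$ for a dominant polynomial map $A$. Homogeneity gives $P^B(A(tc))=P^B(tA(c))$, and generic injectivity then gives $A(tc)=tA(c)$. So $A$ is linear and invertible. ∎

Take $k=r+1$ and fix a generic $B$. Consider the pairs $(Q,C)$ such that $Q$ is not of the form $P^B\circ A$, but every $P^B(c_j)$ lies in the image of $Q$. By Lemma 11, each such $Q$ confines every $c_j$ to a proper subvariety. The pairs form a constructible set of dimension at most
$$\binom{2r+1}{r}-1+n(r-1)<nr,$$
since $n\ge4^r\ge\binom{2r+1}{r}$. A generic $C$ therefore occurs in no such pair.

Now let $X^*=BC$ be generic, let $d>r$, and let $B'C'\in\mathcal Y_d(X^*)$. Then $P^{B'}=P^B\circ A$ for some $A\in GL_r$, and generic injectivity gives $Ac_j'=c_j$ for every $j$. Hence $B'C'=(B'A^{-1})C$. We have shown that
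$$\mathcal Y_d(X^*)=\{B''C:\ \mu(B'')=\mu(B)\}.$$
This set is finite when $D(d)\ge mr$, by Proposition 4. It consists of the row permutations of $X^*$ when $D(d)>mr$, by Lemma 10.

Conversely, if $d\le r$, then (1) has $dn<r(m+n-r)=\dim\mathcal M_r$ equations. If $D(d)<mr$, the fibers of (2) have positive dimension. In either case $\mathcal Y_d(X^*)$ is infinite, whatever the value of $n$. ∎

### 3.3 Proof of Theorem 3

The case $d<d_0$ has just been proved. Put $k=d_0+1$, and let $F$ be the system $F_C$ in degrees at most $k$, with $C$ generic. We first show that $m-r$ general points are independent for $F$.

Suppose that a rank strictly between $0$ and $r$ repeats in Lemma 6. Translations preserve $F$ modulo constants, so $L$ is given by a fixed proper subspace of $\mathbb C^r$. The conditions $c_j\in L$ are constructible in $C$ and are permuted when the columns are permuted. For generic $C$, either all or none of them hold. Since the columns span $\mathbb C^r$, none do.

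We can therefore choose $v\in L^\perp$ with $\langle v,c_j\rangle\ne0$ for all $j$. The kernel at the repeated rank lies in $\ker(\partial_v|_F)$. Since $\dim\partial_vF=1+D(k-1)$, that kernel has dimension less than $D(k)-D(k-1)$.

The ranks below $r$ that precede the first repetition sum to at most $\binom r2$. Whether or not a positive rank repeats, the maximal number $q$ of independent points thus satisfies
$$qr\ge D(k-1)-\binom r2\ge(m-r)r.$$

Now fix a general $B_1\in\mathbb C^{(m-r)\times r}$. For $t\ne0$, use $(B_1,C)$ as local coordinates on $\mathcal M_r$ through
$$X=\begin{bmatrix}I_r\\tB_1\end{bmatrix}C,\qquad
p_\ell(x_j)=p_\ell(c_j)+t^\ell p_\ell(B_1c_j).$$
Let $(\dot B_1,\dot C)$ lie in the kernel of the differential of the first $k+r$ power sums.

At $t=0$, the derivatives of $p_{k+1}(c_j),\dots,p_{k+r}(c_j)$ form a rescaled Vandermonde matrix, which is invertible. So the last $r$ equations of each column give $\|\dot C\|=O(t^{k+1})\|\dot B_1\|$. Dividing the equation of degree $\ell\le k$ by $t^\ell$ then gives $\|d\mu(\dot B_1)\|=O(t)\|\dot B_1\|$. As $d\mu$ is injective, both variations vanish for small $t$. The power-sum map is therefore generically finite for $d\ge k+r=d_0+r+1$.

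Finally, append a general column $Bc_{n+1}$ to a generic $X^*=BC$. The first $n$ columns of any solution lie in the finite set $\mathcal Y_d(X^*)$. All its members have rank $r$, since a generic fiber of a generically finite map avoids any given proper subvariety. This leaves finitely many possible column spaces, which do not depend on $c_{n+1}$.

Let $B'$ be a basis of one that also fits the last column. Lemma 11, applied to the first $d$ power sums, gives $P^{B'}=P^B$ after a change of basis. So the rows of $B$ and $B'$ have the same power sums of degree at most $d$. Since $d>r$ and $\binom{r+d}{r}-1\ge D(d)>mr$, Theorem 2 shows that $B'$ is a row permutation of $B$. By (LLTZ), the coefficient vectors of all the columns agree. The solution is therefore a row permutation of the ground truth. ∎
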